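# Logarithmic limits on noise rejection by shallow ARMarkov networks

Claude

*Autonomous unpublished manuscript*

A series–parallel neural network is fed with measured outputs, so sensor noise enters the identified model. For linear plants, Hyland *et al.* (1997) reduced the resulting bias by lengthening the delay lines of an ARMarkov network, and proposed this as a basis for nonlinear identification. This paper shows how far that extension can go with one hidden layer and fixed weights. We construct a four-state plant, a damped form of attitude kinematics with independent random inputs, that 260 neurons represent exactly. Under white Gaussian sensor noise of variance $\sigma^2$, every network of $W$ ridge, radial or product units has at least $1/40$ of the mean-squared error of the optimal estimator with the same delay and a memory of $2\lceil\log_2W\rceil+2$ samples. This holds for all delay lines and weights, and all locally bounded activations. A memory of order $\log W$ is also attainable. Without damping, the least error is $\sigma^2/\ln W$ times a factor asymptotically between $0.82$ and $1.39$. For logistic or rectified networks of any fixed depth with polynomially bounded weights, polynomial decay of this error would imply that non-uniform $\mathrm{NC}^1$ equals $\mathrm{TC}^0$.

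## 1. Introduction

A neural network can model a dynamic system by predicting its output from tapped delay lines of past inputs and measured outputs (Narendra and Parthasarathy 1990). A single hidden layer is the usual choice, and its units are usually of ridge, radial or tensor product type (Sjöberg *et al.* 1995). The network contains no internal feedback, which simplifies training, but its regressors are noisy.

Hyland *et al.* (1997) addressed the noise with the batch ARMarkov network. It withholds the $L$ most recent measurements and predicts $R$ outputs at a time. Their Theorems 5–8 state that the bias of the weights vanishes as $L\to\infty$ and that the fluctuation vanishes as $R\to\infty$. Van Pelt and Bernstein (1998) proved consistency of the Markov parameter estimates in such models for white inputs. These results concern linear plants, for which one more sample of memory costs a fixed number of weights. Hyland *et al.* presented their analysis as a foundation for the nonlinear case.

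This paper determines the cost of memory in that case. We give a nonlinear plant whose optimal estimation error is exactly that of a first-order linear plant. With one hidden layer, however, $W$ units provide only about $\log W$ samples of effective memory. Without damping, reducing the noise power by a factor $N$ therefore takes $e^{\Theta(N)}$ units, against $O(N)$ weights for the linear plant. Conversely, a memory of order $\log W$ is attainable for every non-expansive state-affine polynomial plant with independent inputs and finite moments. The example is thus a worst case for that class, up to constants.

The closest earlier results are lower bounds for static networks. Eldan and Shamir (2016) proved an exponential bound for one hidden layer with unrestricted weights. Daniely (2017) used spherical harmonics on a product of spheres, and Safran *et al.* (2024) reached constant accuracy for Lipschitz targets, both with bounded weights. A recent preprint (arXiv:2612.41251) treats arbitrary ridge profiles by a rank-one matrix test. For sequence models, Merrill *et al.* (2024) derived conditional limits from products in non-solvable groups.

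In those results the network is not shown the intermediate states of the computation. An ARMarkov network is shown all but the last $L$ of them, and with $L=0$ and no noise our plant needs only 260 neurons. The difficulty is created by the noise, and it appears at every positive noise level. We know of no earlier size lower bound of this kind for series–parallel networks.

Our new step is a change of variables that freezes a trajectory close to the measured one while leaving a non-commutative product of rotations free. We combine it with two known tools: the rank of an odd–even matricization (Nisan and Wigderson 1997, Cohen *et al.* 2016), and the change of measure of Chapman and Robbins (1951).

Section 2 defines the networks and §3 the plant. The bounds are stated in §4 and evaluated for white and coloured noise in §5. Proofs are collected in the Appendix.

## 2. Network architecture

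Let a plant have input $u(k)\in\mathbb R^p$, output $y(k)\in\mathbb R^n$ and measurement $\tilde y(k)=y(k)+v(k)$. Except in §5.2, the noise $v$ is white, has law $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and is independent of $(u,y)$. For $L\ge0$ and $M\ge1$ the ARMarkov regressors are

$$\bar u=\big(u(k-1),\dots,u(k-L-M)\big),\qquad \bar y=\big(\tilde y(k-L-1),\dots,\tilde y(k-L-M)\big)$$

A *shallow network of size $W$* has an output $\hat y$ that is a sum of at most $W$ units, each of one of the forms

$$g(w^{\mathsf T}\bar u,\ \bar y),\qquad g(|\bar u-w|,\ \bar y),\qquad g(\bar y)\prod_{j=1}^{L+M}f_j\big(u(k-j)\big)\tag{1}$$

We call these ridge, radial and product units. The functions $g$, with values in $\mathbb R^n$, and the scalar functions $f_j$ are Borel and bounded on bounded sets. They may differ from unit to unit, and the weights $w$ are unrestricted.

A neuron with activation $\mathcal G$ and output weight $C$ computes $C\,\mathcal G(w^{\mathsf T}\bar u+w'^{\mathsf T}\bar y+\theta)$, which is a ridge unit. Hence (1) covers one hidden ganglion (layer) followed by a linear output ganglion. It also covers radial basis networks, polynomial models with $W$ monomials, and radial or dot-product kernel predictors with $W$ centres. The dependence on the measurements $\bar y$ is essentially arbitrary.

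Performance is measured by the real model error of Hyland *et al.*, in mean square per component:

$$\mathcal E=\frac1n\,\mathbb E\,|y(k)-\hat y|^2\tag{2}$$

The weights are fixed, or are trained on an independent record. In a batch network with $R>1$, the output for the current time has the form above with a larger $M$. A Toeplitz constraint only narrows the class. Our lower bounds therefore hold for every $R$, with or without that constraint.

## 3. A nonlinear plant and its optimal predictor

Identify $\mathbb R^4$ with the quaternions, and let $S$ be the unit sphere. The input $u=(a,b,c)$ has independent components and is independent over time, with $a$ and $b$ uniform on $S$ and $c\sim\mathcal N(0,I_4)$. For $0<\rho\le1$, consider

$$y(k)=\rho\,a(k-1)\,y(k-1)\,b(k-1)+\beta\,c(k-1),\qquad \beta=\sqrt{1-\rho^2}\tag{3}$$

We take the stationary solution in which $y(k)\sim\mathcal N(0,I_4)$ and $u(k)$ is independent of the earlier inputs and of the outputs up to time $k$.

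For $\rho=1$, (3) is the quaternion attitude equation, with $b$ the rotation increment of a body and $a$ that of the reference frame. For $\rho<1$, any two trajectories with the same input approach each other at the exact rate $\rho^k$.

The plant is easy to represent. The product $ayb$ involves 64 monomials, and each is a combination of four cubes of linear forms. Thus 256 cubic and four linear neurons reproduce (3) exactly with $L=0$, $M=1$. When fed with noisy measurements, this network has $\mathcal E=\rho^2\sigma^2$.

To describe what more memory can achieve, define

$$P_L(m)=\Big(\rho^{-2m}+\sigma^{-2}\sum_{j=L+1}^{m}\rho^{-2j}\Big)^{-1}\tag{4}$$

where an empty sum is zero. This function is non-increasing in $m$.

**Theorem 1:** *For the plant (3), the least value of $\mathcal E$ over all functions of $(\bar u,\bar y)$ is $P_L(L+M)$. The same is true for the linear plant obtained by setting $a=b=1$, and there the minimum is attained by a linear ARMarkov network.*

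**Proof:** Given in the Appendix.

This is a standard Kalman filter calculation. It shows that the nonlinearity causes no loss of information, so any further error is due to the network.

## 4. Limits on noise rejection

### 4.1. Networks with one hidden ganglion

The following theorem is the main result.

**Theorem 2:** *Consider the plant (3), and let $m=\lceil\log_2W\rceil+1$. For all $L\ge0$, $M\ge1$, $\sigma>0$ and $0<\rho\le1$, every shallow network of size $W$ satisfies*

$$\mathcal E\ \ge\ \frac{\rho^{2m}}{40}\,P_L(m)\ \ge\ \frac1{40}\,P_L(2m)\tag{5}$$

**Proof:** Given in the Appendix.

The converse needs only logistic neurons, and it holds for a whole class of plants.

**Theorem 3:** *Let $y(k)=A(u(k-1))\,y(k-1)+B(u(k-1))$, where the entries of $A$ and $B$ are polynomials of degree at most $d$. Assume that the inputs are independent and identically distributed, and that $\|A(u)\|\le\rho\le1$ almost surely. Assume also that $(u,y)$ is stationary, has finite moments of all orders, and satisfies $\mathbb E|y|^2\le n$. If $1\le m\le L+M$ and*

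$$W\ge2^{(n+p+2d)m+1}$$

*then the infimum of $\mathcal E$ over shallow networks of $W$ logistic neurons is at most $P_L(m)$.*

**Proof:** Given in the Appendix.

The plant (3) has $n+p+2d=20$. Let $\mathcal E^*$ be its least error for given $L$, $M$ and $W\ge2$, understood as an infimum over either logistic networks or all shallow networks. Theorems 1–3 give

$$\frac1{40}P_L\Big(\min\big\{L+M,\ 2\lceil\log_2W\rceil+2\big\}\Big)\le\mathcal E^*\le P_L\Big(\min\Big\{L+M,\ \Big\lfloor\frac{\log_2W-1}{20}\Big\rfloor\Big\}\Big)\tag{6}$$

So the effective memory is the smaller of the delay-line length and a quantity of order $\log W$.

This error is a bias in the identified model. Suppose that $\mathcal E<\infty$ and that the expected gradient of $|\tilde y(k)-\hat y|^2$ with respect to the output weights vanishes. Then $\mathbb E\langle\tilde y(k)-\hat y,\hat y\rangle=0$. Since $v(k)$ is independent of $\hat y$, we obtain $\mathbb E\langle y(k)-\hat y,\hat y\rangle=0$, and hence

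$$\frac{\mathbb E\langle\hat y,y(k)\rangle}{\mathbb E|y(k)|^2}=1-\mathcal E\tag{7}$$

At every such equilibrium the network underestimates the output by at least the fraction in (5). For the linear plant with $\rho<1$, that fraction is at most $\rho^{2(L+M)}$ and tends to zero as $L\to\infty$.

Without damping, the leading constant can be located within a factor $1.7$.

**Theorem 4:** *Let $\rho=1$ and fix $\sigma>0$. Let $\mathcal E^*(W)$ be the infimum of $\mathcal E$ for the plant (3) over all $L$, all $M$ and all shallow networks of size $W$. Then*

$$\frac34\ln3\ \le\ \liminf_{W\to\infty}\frac{\mathcal E^*(W)\ln W}{\sigma^2}\ \le\ \limsup_{W\to\infty}\frac{\mathcal E^*(W)\ln W}{\sigma^2}\ \le\ \ln4\tag{8}$$

**Proof:** Given in the Appendix.

### 4.2. Networks with several hidden ganglia

With two hidden layers, some restriction on the network is needed, because a specially designed activation gives universal approximation with a number of neurons linear in the number of regressors (Maiorov and Pinkus 1999). For standard activations we obtain a conditional result.

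Here $\mathrm{TC}^0$ is the class of languages with constant-depth, polynomial-size majority circuits, and $\mathrm{NC}^1$ is the class with logarithmic-depth circuits of bounded fan-in. Both are non-uniform. They are widely conjectured to differ.

**Theorem 5:** *Let $\rho=1$ and fix $\sigma>0$, $D\ge1$ and $\gamma>0$. Consider feedforward networks with a linear output and at most $D$ hidden layers, containing at most $W$ logistic or rectified linear neurons. Require that $L+M\le W$ and that all weights and biases be at most $W$ in modulus. If, for every large $W$, one such network achieves $\mathcal E\le W^{-\gamma}$ on the plant (3), then $\mathrm{NC}^1=\mathrm{TC}^0$.*

**Proof:** Given in the Appendix.

## 5. Illustrations

The comparisons below follow from the theorems and involve no simulation.

### 5.1. White sensor noise

For $\rho=1$ we have $P_0(M)=\sigma^2/(\sigma^2+M)$. The linear plant therefore reaches $\mathcal E\le\sigma^2/N$ with $M=N$ taps. By (5), the plant (3) requires

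$$W\ge2^{N/40-\sigma^2-2}$$

For $\rho<1$, (5) gives

$$\mathcal E\ge\frac{\rho^8\sigma^2\beta^2}{40(1+\sigma^2\beta^2)}\,W^{-4\log_2(1/\rho)}$$

Take $\rho=0.99$. The linear plant reaches an error $\varepsilon$ with about $50\ln(1/\varepsilon)$ taps. The nonlinear plant needs at least a constant times $\varepsilon^{-17}$ units.

Increasing $L$ at a fixed size can be harmful. If $W\le2^{L-1}$, then $m\le L$ in (5), and so $\mathcal E\ge\rho^{4m}/40$ however small the noise is. By contrast, the 260-neuron network with $L=0$ has error $\rho^2\sigma^2$.

### 5.2. Coloured sensor noise

Let $v=v_0+v_1$, where $v_0$ is white Gaussian noise of variance $\sigma^2$ and $v_1$ is any process independent of $(u,y,v_0)$. Conditioning on $v_1$ only shifts the argument $\bar y$ in (1). The lower bounds in Theorems 2 and 4 therefore remain valid.

This covers all stationary Gaussian noise, independent of $(u,y)$, whose spectral density is at least $\sigma^2I$. In particular it covers the filter $v_c(k)=0.6v_c(k-1)+v(k)$ used by Hyland *et al.* If each component is driven by independent white Gaussian noise of standard deviation $s$, one may take $\sigma=s/1.6$.

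## 6. Conclusion

ARMarkov noise rejection does extend to non-expansive state-affine polynomial plants. With one hidden layer, however, its worst-case cost is exponential in the memory used, and neither longer delay lines nor larger batches remove that cost.

The lower bounds concern a multivariable plant and networks with fixed weights and no internal feedback. The last restriction is essential. For $\rho<1$, the 260-neuron network of §3 has an error tending to zero when it is fed with its own output in place of the measurement. The exact constant in (8) remains open, as does an unconditional form of Theorem 5.

## Appendix

### Proof of Theorems 1 and 3

Both plants in Theorem 1 have the form considered in Theorem 3. Iteration gives

$$y(k)=\Phi_j\,y(k-j)+\Gamma_j,\qquad \Phi_j=A(u(k-1))\cdots A(u(k-j))$$

Here $\|\Phi_j\|\le\rho^j$, and $\Phi_j$, $\Gamma_j$ are polynomials of degree at most $dj$ in the last $j$ inputs. Put $\theta_0=P_L(m)\rho^{-2m}$ and $\theta_j=P_L(m)\sigma^{-2}\rho^{-2j}$ for $L<j\le m$. These numbers sum to one. Define

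$$\hat y=\theta_0\Gamma_m+\sum_{j=L+1}^m\theta_j\big(\Phi_j\tilde y(k-j)+\Gamma_j\big)\tag{A1}$$

Then $y(k)-\hat y=\theta_0\Phi_my(k-m)-\sum_j\theta_j\Phi_jv(k-j)$. The terms are mutually orthogonal, so

$$\mathcal E\le\theta_0^2\rho^{2m}+\sigma^2\sum_{j=L+1}^m\theta_j^2\rho^{2j}=P_L(m)$$

For Theorem 1, take $m=L+M$ and note that $\rho^{-j}\Phi_j$ is orthogonal. Given $\bar u$, the law of $y(k)$ is $\mathcal N(\Gamma_m,\rho^{2m}I)$. The measurements are equivalent to the observations $y(k)+\Phi_jv(k-j)$, whose errors are independent with covariances $\rho^{2j}\sigma^2I$. Adding precisions gives the posterior covariance $P_L(m)I$. Thus (A1) is optimal, and it is linear when $a=b=1$.

For Theorem 3, we realize (A1) by the standard construction (Mhaskar 1996, Pinkus 1999). It is a polynomial of degree at most $\ell=dm+1$ in a vector $\xi$ of $\nu\le(n+p)m$ regressors. The homogeneous polynomials of degree $\ell$ have a basis of the form $(w_i^{\mathsf T}\xi)^\ell$, with at most $2^{\nu+\ell-1}$ elements. Differentiation shows that the lower powers of the same linear forms span the lower degrees. Hence (A1) is a sum of univariate polynomials of degree at most $\ell$ in the $w_i^{\mathsf T}\xi$.

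Choose $\theta$ at which no derivative of the logistic function $\mathcal G$ vanishes. As $h\to0$,

$$h^{-r}\sum_{i=0}^r(-1)^{r-i}\binom ri\mathcal G(\theta+iht)\to\mathcal G^{(r)}(\theta)\,t^r$$

and the left side is bounded by $|t|^r\sup|\mathcal G^{(r)}|$. By dominated convergence, $\ell+1\le2^\ell$ neurons per direction approximate (A1) arbitrarily well in mean square. Their total number is at most $2^{\nu+2\ell-1}\le2^{(n+p+2d)m+1}$. ∎

### An auxiliary trajectory

Fix $m\ge1$. Write $y_t=y(k-m+t)$, and likewise $\tilde y_t$ and $v_t$. For $1\le t\le m$, write $(a_t,b_t,c_t)=u(k-m+t-1)$, so that

$$y_t=\rho\,a_ty_{t-1}b_t+\beta c_t$$

Let $\mathcal P$ be the $\sigma$-field generated by the outputs and noise up to time $k-m$ and the inputs before that time. Apart from $\mathcal P$-measurable quantities and these $m$ inputs, the network sees at most $Z=(\tilde y_t)_{1\le t\le m-L-1}$.

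Choose a unit imaginary quaternion $\iota$ and a number $\lambda\in(0,1)$, which may depend on $y_0$. Put $\tau=\sqrt{\lambda/(1-\lambda)}$ and $\eta=\sqrt\lambda\,|y_0|$, and define

$$x_0=y_0(1+\tau\iota)^{-1},\qquad x_t=\rho\,a_tx_{t-1}b_t+\beta c_t,\qquad e_t=y_t-x_t$$

Almost surely $x_t\ne0$; let $\hat x_t=x_t/|x_t|$. We have

$$e_0=\eta\,\hat x_0\iota,\qquad e_t=\rho\,a_te_{t-1}b_t,\qquad |e_t|=\rho^t\eta\tag{A2}$$

Let $T=e_m/(\rho^m\eta)$, which has norm one.

Now change variables from $a_t$ to $q_t=a_t\hat x_{t-1}b_t$. Given $\mathcal P$, all the $c$'s, the earlier inputs and $b_t$, the map $a_t\mapsto q_t$ is an isometry of $S$. Hence the $q_t$ and $b_t$ are independent and uniform, and independent of $\mathcal P$ and the $c$'s.

Let $\mathcal F$ be generated by $\mathcal P$, the $c_t$ and the $q_t$. Since $x_t=\rho|x_{t-1}|q_t+\beta c_t$, the entire trajectory $x$ is $\mathcal F$-measurable. Given $\mathcal F$, the $b_t$ are still independent and uniform, and

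$$a_t=q_t\,b_t^{-1}\,\hat x_{t-1}^{-1}\tag{A3}$$

is a *linear* function of $b_t\in S$, because $b_t^{-1}$ is the conjugate of $b_t$. Let $\varphi_t$ be the angle between $q_t$ and $\hat x_t$. It vanishes when $\rho=1$.

Finally, define

$$J=\sigma^{-2}\sum_{t=1}^{m-L-1}\rho^{2t},\qquad \Lambda=\exp\Big(-\sigma^{-2}\sum_{t=1}^{m-L-1}\big(\langle v_t,e_t\rangle+\tfrac12|e_t|^2\big)\Big)$$

Given $\mathcal P$ and the inputs, $\Lambda$ is the likelihood ratio that moves the mean of $Z$ from $(y_t)$ to $(x_t)$. Its conditional second moment is $e^{\eta^2J}$.

**Lemma 1:** *For every shallow network of size $W$ with $\mathcal E<\infty$, there is a random quaternion $\psi$, determined by $\mathcal P$ and the inputs, such that $\chi=\mathbb E[\,|\psi|^2\mid\mathcal F]$ satisfies*

$$\mathbb E[\langle T,\psi\rangle\mid\mathcal F]=\chi\ \ge\ \prod_{t=1}^{m-1}\Big(1-\frac{\sin^2\varphi_t}3\Big)-\frac W{3^m}\tag{A4}$$

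$$\mathbb E\big[\Lambda\,\langle y(k)-\hat y,\psi\rangle\mid\mathcal F\big]=\rho^m\eta\,\chi\tag{A5}$$

**Proof:** Condition on $\mathcal F$ throughout. Conjugation $\zeta\mapsto b^{-1}\zeta b$ fixes the real axis and acts on the imaginary quaternions by a rotation $O(b)$. The nine functions $\sqrt3\,O_{\alpha\alpha'}(b)$ are orthonormal in $L^2(S)$, by Schur orthogonality. They span the space $\mathcal H$ of traceless quadratic forms, which is orthogonal to the constants. Let $\Pi$ be the orthogonal projection of $L^2(S^m)$ onto $\mathcal H^{\otimes m}$, applied componentwise.

*Step 1: the units.* Fix a value of $Z$. We claim that the projection of each unit has the form

$$\kappa(Z)\prod_{t=1}^m z_t(b_t)\tag{A6}$$

where $\kappa(Z)\in\mathbb R^4$ and the functions $z_t\in\mathcal H$ do not depend on $Z$.

By (A3), a ridge unit is a bounded function of $\sum_tw_t^{\mathsf T}b_t$, for vectors $w_t$ that do not depend on $Z$. If some $w_t=0$, its projection is zero. Otherwise the unit, and hence its projection, is invariant when each $b_t$ is separately subjected to an orthogonal map fixing $w_t$. The invariant elements of $\mathcal H$ are the multiples of

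$$z_t(b)=(w_t^{\mathsf T}b)^2-|w_t|^2/4$$

The invariants of a product of groups in a tensor product are the tensor product of the invariants. This proves (A6) for ridge units.

A radial unit reduces to a ridge unit, because $|a_t|=|b_t|=1$ makes $|\bar u|$ constant. A product unit already factorizes over $t$, by (A3), and $z_t$ is the projection of its $t$th factor.

*Step 2: the target.* Let $h_t=\hat x_t^{-1}q_t$, whose real part is $\cos\varphi_t$. Equations (A2) and (A3) give

$$q_1^{-1}e_1=\rho\eta\,b_1^{-1}\iota\,b_1,\qquad q_t^{-1}e_t=\rho\,b_t^{-1}\,h_{t-1}\,(q_{t-1}^{-1}e_{t-1})\,b_t\quad(t\ge2)\tag{A7}$$

Projection in the variable $b_t$ removes the real block of the conjugation by $b_t$. Therefore

$$\Pi(q_m^{-1}T)=O(b_m)E_{m-1}O(b_{m-1})\cdots E_1O(b_1)\,\iota$$

where $E_t\zeta=\operatorname{Im}(h_t\zeta)$ for imaginary $\zeta$. Since $E_t\zeta=\cos\varphi_t\,\zeta+(\operatorname{Im}h_t)\times\zeta$, the singular values of $E_t$ are $1$, $1$ and $|\cos\varphi_t|$.

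Expand in the orthonormal basis $\prod_t\sqrt3\,O_{\alpha_t\alpha'_t}(b_t)$, and let $\alpha'_{m+1}$ index the three imaginary output components. The coefficients are

$$3^{-m/2}\,\delta_{\alpha'_{m+1}\alpha_m}\prod_{t=1}^{m-1}(E_t)_{\alpha'_{t+1}\alpha_t}\;\iota_{\alpha'_1}$$

Arrange them in a matrix $K$. The indices whose subscript has the parity of $m$ label the rows, and all other indices label the columns. Each index occurs in exactly one factor, and each factor except $\iota$ joins a row index to a column index. So $3^{m/2}K$ is, up to permutations, the Kronecker product of $I_3$, the matrices $E_t$ or their transposes, and a unit vector. It follows that

$$\|K\|^2=3^{-m},\qquad \|K\|_{\mathrm F}^2=3^{-m}\cdot3\prod_{t=1}^{m-1}(2+\cos^2\varphi_t)=\prod_{t=1}^{m-1}\Big(1-\frac{\sin^2\varphi_t}3\Big)$$

*Step 3: the test function.* Each unit supplies one vector $\bigotimes_{t\equiv m\ (\mathrm{mod}\ 2)}z_t$. These vectors span a space $V$ of dimension at most $W$, which does not depend on $Z$. Let $\Pi_V$ project onto $V$. Let $\psi'$ be the imaginary-valued function with coefficient matrix $(I-\Pi_V)K$, and put $\psi=q_m\psi'$.

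Writing $\mathbb E_b$ for the average over the $b_t$, we have

$$\mathbb E_b\langle T,\psi\rangle=\mathbb E_b|\psi|^2=\|K\|_{\mathrm F}^2-\|\Pi_VK\|_{\mathrm F}^2\ge\|K\|_{\mathrm F}^2-W\|K\|^2$$

This is (A4).

By (A6), $\mathbb E_b\langle\hat y,\psi\rangle=0$ for each fixed $Z$. Also $\mathbb E_b\langle x_m,\psi\rangle=0$, since $x_m$ is constant. As $y(k)=x_m+\rho^m\eta T$, we obtain

$$\mathbb E_b\langle y(k)-\hat y,\psi\rangle=\rho^m\eta\chi\quad\text{for every }Z$$

After weighting by $\Lambda$, the law of $Z$ is Gaussian with mean $(x_t)$ and does not depend on the $b_t$. Integrating over that law gives (A5). Fubini's theorem applies by the Cauchy–Schwarz inequality, since $\mathcal E<\infty$. ∎

### Proof of Theorem 2

We may assume $\mathcal E<\infty$. Take $\lambda=1/(8(1+J))$, and let $\Delta$ denote the product in (A4). We have $\Delta\ge(2/3)^{m-1}$ and $W\le2^{m-1}$. Hence $W3^{-m}\le\Delta/3$ and $\chi\ge2\Delta/3$.

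Since $\mathbb E[\Lambda^2|\psi|^2\mid\mathcal F]=e^{\eta^2J}\chi$, the Cauchy–Schwarz inequality in (A5) gives

$$\mathbb E\big[|y(k)-\hat y|^2\mid\mathcal F\big]\ge\rho^{2m}\eta^2e^{-\eta^2J}\chi\ge\tfrac23\,\rho^{2m}\eta^2e^{-\eta^2J}\Delta\tag{A8}$$

Next we bound the angles. Because $\lambda$ is constant, $x_t\sim\mathcal N(0,s_t^2I)$ with $s_t^2=1-\lambda\rho^{2t}\ge7/8$. The vectors

$$X=x_t/s_t,\qquad Y=a_tx_{t-1}b_t/s_{t-1}$$

are jointly Gaussian and standard. Their cross-covariance is $rI$, where $1-r^2=\beta^2/s_t^2$. Write $Y=rX+\sqrt{1-r^2}\,X'$, with $X'$ standard and independent of $X$.

The direction of $Y$ is $q_t$, so $\sin^2\varphi_t\le|X-rY|^2/|X|^2$. In four dimensions $\mathbb E|X|^{-2}=1/2$ and $\mathbb E|X'|^2=4$. Hence

$$\mathbb E\sin^2\varphi_t\le(1-r^2)^2+2r^2(1-r^2)\le2(1-r^2)\le\tfrac{16}7\beta^2$$

By concavity, $\ln(1-s/3)\ge-s\ln(3/2)$ for $0\le s\le1$. Since $\frac{16}7\ln\frac32<1$, we obtain

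$$\mathbb E\ln\Delta\ge-m\beta^2\ge m\ln\rho^2$$

Furthermore, $\mathbb E\,\eta^2J=4\lambda J\le1/2$ and $\mathbb E\ln|y_0|^2\ge-\ln\mathbb E|y_0|^{-2}=\ln2$. Taking expectations in (A8) and applying Jensen's inequality yields

$$4\mathcal E\ge\tfrac23\,\rho^{2m}\cdot2\lambda\cdot e^{-1/2}\cdot\rho^{2m}=\frac{e^{-1/2}}6\,\frac{\rho^{4m}}{1+J}\ge\frac{\rho^{4m}}{10(1+J)}$$

Now

$$\rho^{-2m}(1+J)=\rho^{-2m}+\sigma^{-2}\sum_{j=L+1}^{m-1}\rho^{-2j}\le P_L(m)^{-1}$$

which gives the first inequality in (5). The second holds because every term of $\rho^{-2m}P_L(m)^{-1}$ also occurs in $P_L(2m)^{-1}$. ∎

### Proof of Theorem 4

*Upper bound.* Use (A1) with $L=0$ and $M=m$. Here $\Gamma_j=0$, and $\Phi_j$ is a product of $j$ matrices of order four, each depending on one input sample. Expanding over the matrix indices writes $\Phi_j\tilde y(k-j)$ as $4^{j+1}$ product units. Fewer than $4^{m+2}$ units therefore give the error $\sigma^2/(\sigma^2+m)$. Take $m=\lfloor\log_4W\rfloor-2$.

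*Lower bound.* A network with $L>0$ is also a network with $L=0$ and a longer delay line, so take $L=0$. Assume $\mathcal E<\infty$. Fix $\epsilon,\omega\in(0,1)$, and put $m=\lceil\log_3(W/\epsilon)\rceil$. Then

$$J=\frac{m-1}{\sigma^2}\sim\frac{\ln W}{\sigma^2\ln3}$$

Condition on $\mathcal P$, and restrict to the event $|y_0|^2\ge J^{-1/2}$, whose probability tends to one. On this event choose $\lambda=\omega/(J|y_0|^2)$. Then $\eta^2J=\omega$, and $\lambda\to0$ uniformly.

Apply Lemma 1 to each of the six directions $\iota\in\{\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$, and set

$$\Psi=\frac16\sum_\iota\Lambda_\iota\psi_\iota$$

Let $\|\cdot\|$ now denote the $L^2$ norm conditional on $\mathcal P$. Since all the angles vanish, (A4) and (A5) give

$$\mathbb E[\langle y(k)-\hat y,\Psi\rangle\mid\mathcal P]\ge\eta(1-\epsilon),\qquad \|\Lambda_\iota(T_\iota-\psi_\iota)\|^2\le\epsilon e^\omega\tag{A9}$$

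For direction $\iota$, the initial perturbation is $e_0=y_0(\tau\iota+\tau^2)/(1+\tau^2)$. The dynamics preserve inner products. So for two directions $\iota,\iota'$ and every $t$,

$$\langle e_t,e_t'\rangle=\eta^2s_{\iota\iota'},\qquad s_{\iota\iota'}=\lambda+(1-\lambda)\langle\iota,\iota'\rangle$$

Given $\mathcal P$ and the inputs, it follows that $\Lambda_\iota\Lambda_{\iota'}$ has mean $e^{\omega s_{\iota\iota'}}$. Therefore

$$\Big\|\frac16\sum_\iota\Lambda_\iota T_\iota\Big\|^2=\frac1{36}\sum_{\iota,\iota'}s_{\iota\iota'}e^{\omega s_{\iota\iota'}}\ \longrightarrow\ \frac{\sinh\omega}3$$

Combining this with (A9), the triangle inequality and the Cauchy–Schwarz inequality, we find

$$\liminf_{W\to\infty}4J\,\mathcal E^*(W)\ge\frac{\omega(1-\epsilon)^2}{\big(\sqrt{(\sinh\omega)/3}+\sqrt{\epsilon e^\omega}\big)^2}$$

Letting $\epsilon\to0$ and then $\omega\to0$ sends the right side to 3. This proves (8). ∎

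### Proof of Theorem 5

We use two published facts.

1. Every language in $\mathrm{NC}^1$ reduces to deciding whether a word of polynomial length over $A_5$ has product equal to the identity or to a fixed 5-cycle, with each letter determined by one input bit (Barrington 1989).
2. Constant-depth, polynomial-size circuits of threshold gates with real weights can be simulated in $\mathrm{TC}^0$ (Muroga *et al.* 1961, Chandra *et al.* 1984).

The randomization below is that of Kilian (1988), and the passage to threshold gates follows Maass *et al.* (1991).

Realize $A_5$ as the rotation group of an icosahedron, with the axis of the 5-cycle perpendicular to $\mathbf i$. Represent the letters by unit quaternions $g_1,\dots,g_m$, acting by $\zeta\mapsto g_t^{-1}\zeta g_t$, and put $g=g_1\cdots g_m$. The $\mathbf i$-component of $g^{-1}\mathbf i g$ is 1 in the first case and at most $\cos72^\circ<0.31$ in the second.

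We may assume $\gamma\le2$ and $L=0$. Take the network with $W=\lceil m^{2/\gamma}\rceil$, so that $\mathcal E\le m^{-2}$. Use the auxiliary trajectory with $\iota=\mathbf i$ and $\lambda=m^{-3/2}$. Then $\eta=m^{-3/4}|y_0|$, and $|\hat y-y(k)|\le\eta/8$ with probability $1-o(1)$.

A random *seed* consists of the past $\mathcal P$, the variables $q_t,c_t,v_t$, and independent uniform $r_1,\dots,r_m\in S$. With $r_0=1$, set

$$b_t=r_{t-1}^{-1}g_tr_t$$

and define $a_t$ by (A3). For every word, these inputs have the correct law.

Feed the network with $x_t+v_t$ in place of $y_t+v_t$ for $1\le t<m$. Given $\mathcal P$ and the inputs, this changes the law of the measurements by at most $\eta\sqrt J/2$ in total variation, and $\eta\sqrt J\to0$ in probability. Hence $|\hat y-y_m|\le\eta/8$ still holds with probability $1-o(1)$, uniformly over words.

Here all $h_t=1$, and $b_1\cdots b_m=gr_m$. By (A7), on the event just described,

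$$X=\eta^{-1}\,r_m\,q_m^{-1}(\hat y-x_m)\,r_m^{-1}$$

is within $1/8$ of $g^{-1}\mathbf i g$. With probability $1-o(1)$ we also have $\eta\ge1/m$, and $x_m$ and all regressor coordinates are bounded by $W$. Call a seed successful for a word if all these events occur. Hoeffding's inequality and a union bound over the $60^m$ words provide $O(m)$ fixed seeds, most of which are successful for each word.

For a fixed seed, each regressor coordinate depends on at most one letter, because the trajectory $x$ depends only on the seed. The first-layer sums are thus affine in the indicator variables of the letters. For a successful seed, all neuron inputs are bounded by $W^{O(D)}$.

The activations are 1-Lipschitz, and errors are amplified by at most $W^{O(D)}$ on the way to $X$. We can therefore replace every neuron by a staircase of $W^{O(D)}$ threshold gates, changing $X$ by less than $1/10$. Comparing the $\mathbf i$-component of $X$ with $2/3$ then gives the correct answer. A majority vote over the seeds completes a threshold circuit of constant depth and polynomial size. Hence $\mathrm{NC}^1\subseteq\mathrm{TC}^0$, and the reverse inclusion is standard. ∎
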